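\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Alternating Projections Solve Gaussian Absolute Value Equations\\ Outside a Narrow Window of Aspect Ratios}
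\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the absolute value equation $Ax+B|x|=c$ when $A,B\in\R^{m\times n}$ are Gaussian and $c$ is generated by a hidden Gaussian solution. For every fixed ratio $m/n$ outside $[1,1.05)$, we compute in $O(n^2)$ operations a point from which the method of alternating projections converges to a solution with high probability, at a linear rate independent of $n$. An exact solution follows in $O(n^3)$ operations. For $m=n$, we find an exact solution with high probability in subexponential time. Both results rest on a new differential inequality for the error of estimating a point of the complementarity set in Gaussian noise.
\end{abstract}

\section{Introduction}
This paper concerns the average-case complexity of the \emph{absolute value equation (AVE)}
\begin{equation}\label{eq:AVE}
Ax+B|x|=c,
\end{equation}
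with data $A,B\in\R^{m\times n}$ and $c\in\R^m$. The square equation goes back to Rohn \cite{Rohn04} and the rectangular one to Mangasarian \cite{Man07}. It contains the linear complementarity problem (LCP) and is NP-hard \cite{Man07}; see \cite{HMHKP} for a survey.

Alcantara, Chen and Tam \cite{ACT} treated \eqref{eq:AVE} as a feasibility problem. With a scaling slightly different from theirs, put $T:=\frac1{\sqrt2}[\,A+B\ \ \ {-A}+B\,]$, $b:=c/\sqrt2$ and
\[
C_1:=\{w\in\R^{2n}:Tw=b\},\qquad C_2:=\{(u,v)\in\R^n_+\times\R^n_+:\ip uv=0\}.
\]
The map $(u,v)\mapsto u-v$ is a bijection from $C_1\cap C_2$ onto the solution set of \eqref{eq:AVE}. The \emph{method of alternating projections (MAP)} is the iteration
\begin{equation}\label{eq:MAP}
z^k=P_{C_1}(w^k),\qquad w^{k+1}\in P_{C_2}(z^k).
\end{equation}
In \cite[Example 4.3]{ACT}, it was tested on the following \emph{Gaussian model}:
\begin{equation}\label{eq:model}
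A,\ B\text{ and }x^*\text{ have independent }N(0,1)\text{ entries},\qquad c=Ax^*+B|x^*|.
\end{equation}
MAP solved every instance at six values of $r=m/n$ between $0.25$ and $3$, none of which lies in $(0.75,1.5)$. This raises the question of which ratios $r$ admit an efficient algorithm. The earlier results that bear on it are of four kinds.
\begin{itemize}
\item[(a)] \textit{Global convergence under conditions on $A$ and $B$.} Alcantara and Lee \cite{AL} proved that MAP converges globally when $m=n$ and the associated LCP has a $P$-matrix. By sign symmetry, this has probability at most $2^{-n}$ in \eqref{eq:model}. Rectangular equations are treated in \cite{CLL,CZHX,XQH}. The typical hypothesis there is that $A$ dominates $B$ after preconditioning, whereas in \eqref{eq:model} the two matrices have the same law.
\item[(b)] \textit{Local convergence.} MAP converges from points close to a solution \cite{ACT,DaoTam}. The neighborhood obtained in \cite{ACT} is governed by the smallest nonzero entry of the solution, and no way to reach it is given.
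\item[(c)] \textit{Convex relaxation.} By the results of Donoho and Tanner \cite{DT05,DT10}, the polyhedron $C_1\cap\R^{2n}_+$ determines $x^*$ above the threshold $r=1.5$. Minimizing the $\ell_1$ norm over it lowers the threshold to about $1.39$.
\item[(d)] \textit{Message passing.} Approximate message passing (AMP) \cite{BM11,DMM09} estimates signals in Gaussian linear models. Combined with incremental methods \cite{Mon19,MZ24}, it gives near-solutions of smooth, rotationally invariant random equations \cite{MS23}. Combined with stochastic localization \cite{EMS22,Eld13}, it gives approximate posterior samples in noisy linear models, provided that a scalar fixed point equation has a unique solution \cite{CYL}. These works do not treat \eqref{eq:AVE}.
\end{itemize}

We answer the question for all ratios outside a window of width less than $0.05$. In Section \ref{sec:scalar} we define a constant $r_*$ and prove that $1<r_*<1.05$. Our main result, Theorem \ref{thm:main}, states that
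\[
\text{\emph{for every fixed $r\notin[1,r_*]$, the Gaussian AVE is solved exactly in $O(n^3)$ operations}}
\]
with probability tending to one. The algorithm is MAP itself, started at a point that costs a bounded number of matrix--vector products. For $r>r_*$ it finds $x^*$. For $r<1$ the vector $x^*$ cannot be identified, and MAP finds some solution. This remains true for $0.91\le r<1$, where an equation with an independent right-hand side has no solution at all (Remark \ref{rem:null}). Our second result, Theorem \ref{thm:square}, states that the square Gaussian AVE is solved exactly in time $\exp(n^{0.98})$. We know of no earlier subexponential bound for it.

The main new ingredient is Proposition \ref{prop:scalar}. It says that the corner of the complementarity set makes estimation slightly harder than it is on a straight line, and that this excess leaves room to move towards $C_2$ inside $C_1$ whenever $r\le1$. Our initialization follows the two-stage design of \cite{MS23,MZ24}, and the square case uses the sampler of \cite{CYL,EMS22} with an entropy argument in the manner of \cite{BMDK,RP19}. Waldspurger \cite{Wal} analyzed alternating projections after an initialization for phase retrieval, with a large constant oversampling.

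We do not obtain polynomial time for $m=n$, and we give no algorithm for $1<r\le r_*$. Our initialization uses the law of $x^*$, and we make no claim about MAP started at the origin.

The paper is organized as follows. Section \ref{sec:scalar} treats a two-dimensional estimation problem. Section \ref{sec:local} shows that MAP has regions of convergence with radius of order $\sqrt n$. Section \ref{sec:init} constructs a point in such a region, and Section \ref{sec:square} deals with $m=n$.

\medskip
\noindent\textit{Conventions.} In \eqref{eq:model}, $T$ is a standard Gaussian matrix and $b=TW$, where $W:=(x^*_+,(-x^*)_+)$ is independent of $T$. The $i$th \emph{block} of $w=(u,v)$ is $w_{[i]}:=(u_i,v_i)$. In each block, $P_{C_2}$ keeps the positive part of a largest coordinate and sets the other coordinate to zero \cite[Proposition 2.2]{ACT}. The vector $w_\Lambda$ agrees with $w$ on $\Lambda$ and vanishes elsewhere. We write ``w.h.p.'' for ``with probability tending to one as $n\to\infty$''. The letter $C$ denotes constants independent of $n$, and $\varphi,\Phi$ are the standard normal density and distribution function. We count real arithmetic operations. Drawing a normal variable, or evaluating an elementary function, $\Phi$, or the fixed scalar function $\cE$ defined below, counts as one operation.

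\section{Estimation on the complementarity set}\label{sec:scalar}

Let $X\sim N(0,1)$ and $\omega:=(X_+,(-X)_+)$, so that the blocks of $W$ are independent copies of $\omega$. We observe $y_s:=s\omega+G_s$, where $G$ is an independent planar Brownian motion. Let $\mu_s(y)$ and $V_s(y)$ be the mean and covariance of the law of $\omega$ reweighted by $\exp(\ip y\omega-s\|\omega\|^2/2)$. At $y=y_s$, this is the conditional law of $\omega$ given the path up to time $s$. Define
\[
\cE(s):=\E\|\omega-\mu_s(y_s)\|^2=\E\tr V_s(y_s),\qquad f(s):=s\,\cE(s),\qquad r_*:=\sup_{s>0}f(s),
\]
and let $\cI(s)$ be the mutual information between $\omega$ and $y_s$. We use the following standard facts \cite{EM22,GSV05}. There is a Brownian motion $\hat G$ in the filtration of $y$ such that
\begin{equation}\label{eq:sde}
dy_s=\mu_s(y_s)\,ds+d\hat G_s,\qquad d\mu_s(y_s)=V_s(y_s)\,d\hat G_s,
\end{equation}
and
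\begin{equation}\label{eq:immse}
\cI'(s)=\tfrac12\cE(s),\qquad -\cE'(s)=\E\tr\big(V_s(y_s)^2\big)>0.
\end{equation}
With $R(z):=\int_0^\infty e^{zx-x^2/2}\,dx=\Phi(z)/\varphi(z)$, we have
\[
\mu_s(y)=\frac{(R'(z_1),R'(z_2))}{\sqrt{1+s}\,(R(z_1)+R(z_2))},\qquad z=\frac y{\sqrt{1+s}},\qquad V_s=\nabla\mu_s\succ0 .
\]
The function $\mu_s$ grows at most linearly in $y$. Its derivatives in $(s,y)$ are cumulants of the reweighted law and grow at most polynomially.

\subsection{Comparison with a straight line}
In this section we write $q:=s/(1+s)$, $\sigma:=\sqrt{1-q}$ and $c_0:=(2\pi)^{-1/2}$. Let $\rho$ be uniform on $[-1,0]$ and let $\xi,\eta$ be standard normal, all independent. Define $z=(z_1,z_2)$ and $\tau$ by
\[
z_1+z_2=\sqrt{2q(1+\rho)}\,\xi,\qquad z_1-z_2=\sqrt{2q(1-\rho)}\,\eta,\qquad \tau=\tfrac12(\xi^2+\eta^2).
\]
Given $\rho$, the variables $z_1,z_2$ have variance $q$ and correlation $\rho$. Put
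\[
K(z):=\frac{R'(z_1)R'(z_2)}{R(z_1)+R(z_2)},\qquad k(q):=q\,\E K(z).
\]
All integrands below are bounded by a polynomial times $e^{z_1^2/2}+e^{z_2^2/2}$. Since $q<1$, we may differentiate under the expectations.

\begin{lemma}\label{lem:rep}
We have $\cI(s)=\frac12\log(1+s)-c_0\sigma k(q)$. Consequently $\cE=\sigma^2g$ and $f=qg$, where
\begin{equation}\label{eq:g}
g(q):=1+c_0\big(\sigma k(q)-2\sigma^3k'(q)\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\rho$, take unit vectors $d_1,d_2\in\R^2$ with $\ip{d_1}{d_2}=\rho$, and replace $\omega$ by $X_+d_1+(-X)_+d_2$. The likelihood ratio of the observation $y$ with respect to pure noise $G_s$ is $L=c_0\sigma(R(z_1)+R(z_2))$, where $z_i=\sigma\ip{d_i}y$. Under pure noise, $z_1,z_2$ have variance $q$ and correlation $\rho$, and the mutual information equals $s/2-\E_\rho[L\log L]$. Gaussian integration by parts gives
\[
\frac d{d\rho}\E_\rho[L\log L]=q\,\E_\rho[\partial_1\partial_2(L\log L)]=c_0\sigma q\,\E_\rho K .
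\]
At $\rho=-1$ the signal is Gaussian on a line, so the information is $\frac12\log(1+s)$. At $\rho=0$ it is $\cI(s)$. Integrating over $\rho$ proves the first claim. The second follows from \eqref{eq:immse} and $dq/ds=\sigma^4$.
\end{proof}

\begin{lemma}\label{lem:k}
On $(0,1)$ we have $k'>0$, and the following bounds hold:
\begin{itemize}
\item[(i)] $qk''\le\dfrac{2.6+2q}{2-q}\,k'$;
\item[(ii)] $k'\le\dfrac{c_0}{(1-q)(1-5q/4)}$ if $q<4/5$;
\item[(iii)] $\kappa:=\lim_{q\uparrow1}k(q)<1.12$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell:=R'/R$. Then $\ell(z)$ and $\ell'(z)$ are the mean and variance of a variable $U>0$ with density proportional to $e^{zx-x^2/2}$. From $R'=1+zR$ we obtain
\[
\ell=z+1/R>z_+,\qquad 0<\ell'=1-\ell/R<1,\qquad R''/R'=\ell+\ell'/\ell=z+1/\ell .
\]
Differentiating the density of $z$ with respect to $q$ gives
\[
k'=\E[K\tau]>0,\qquad qk''=\E[K(\tau^2-2\tau)].
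\]

(i) Since $z$ is proportional to $\sqrt q$ for fixed $(\rho,\xi,\eta)$, we also have $qk''=\frac12\E[K\tau D]$, where $D:=\ip z{\nabla\log K(z)}$. By symmetry suppose that $z_1\ge z_2$, and put $t:=\log R(z_1)-\log R(z_2)\ge0$. Then
\[
D=\frac{z_1\ell'(z_1)}{\ell(z_1)}+\frac{z_2R''(z_2)}{R'(z_2)}+\frac{z_1\ell(z_1)-z_2\ell(z_2)}{1+e^t}.
\]
The first term is at most $1$ and the second is at most $1+(z_2)_+^2$. Since $(z\ell)'\le2\ell$, the third is at most $2t/(1+e^t)\le0.6$. Moreover, $(z_2)_+^2\le(z_1+z_2)^2/4\le q\tau$. Hence $D\le2.6+q\tau$, and
\[
qk''\le1.3k'+\tfrac q2\E[K\tau^2]=1.3k'+\tfrac q2(2k'+qk''),
\]
which is (i).

(ii) Put $\Theta:=U^2-zU-1$. Integration by parts gives $\E[\Theta p(U)]=\E[Up'(U)]$ for polynomials $p$. Thus $\E\Theta=0$, $\E[\Theta U]=\ell$ and $\E\Theta^2=1+\E U^2\le2+\ell^2$. By the Cauchy--Schwarz inequality, $\ell^2\le\ell'(2+\ell^2)$. Since $(\log(\ell^2\Phi))'=z+2/\ell-\ell$, this says that $\ell^2\Phi$ is log-concave. The tangent at $0$ therefore bounds $\psi:=R'/\sqrt R=(\ell^2\Phi/\varphi)^{1/2}$ as follows:
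\[
\psi(z)\le\psi(0)e^{\beta z+z^2/4},\qquad \beta:=\sqrt{\pi/2}-c_0,\qquad \beta^2<\tfrac34 .
\]
It follows that
\[
K(z)\le\tfrac12\psi(z_1)\psi(z_2)\le c_0\exp\big(\beta(z_1+z_2)+\|z\|^2/4\big).
\]
Let $u:=1+\rho$, so that $\|z\|^2/4\le q\tau(1-u/2)$. Given $\tau$ and $\rho$, we have $z_1+z_2=2\sqrt{qu\tau}\cos\phi$ with $\phi$ uniform. Since $\E e^{a\cos\phi}\le e^{a^2/4}$, we get $\E[K\mid\tau,\rho]\le c_0e^{q\tau(1+u/4)}$. As $\tau$ is a standard exponential variable,
\[
k'\le c_0\int_0^1\frac{du}{(1-q-qu/4)^2}=\frac{c_0}{(1-q)(1-5q/4)}.
\]

(iii) Let $\Psi(x,y):=(x+y)\log(x+y)-x\log x-y\log y$. The usual bound on binary entropy \cite{Lin91} reads $0\le\Psi(x,y)\le(2\log2)\sqrt{xy}$. The mixed derivative of $\Psi(R(z_1),R(z_2))$ is $K$, so $k(q)$ is the difference between its expectations at $\rho=0$ and $\rho=-1$. Letting $q\uparrow1$, and using $\int\Psi(\Phi,1-\Phi)=2\int\varphi^2/\Phi$, we obtain
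\[
\kappa\le(2\log2)\Big(\int\sqrt{\Phi\varphi}\Big)^2-2\int\frac{\varphi^2}\Phi .
\]
Let $p_1$ be the density of $N(3/5,3/2)$ and let $p_2(x):=e^{-(x+2)^2/4}$. By Cauchy--Schwarz,
\begin{align*}
\Big(\int\sqrt{\Phi\varphi}\Big)^2&\le\int\frac{\Phi\varphi}{p_1}=3\sqrt\pi\,e^{9/25}\,\Phi(-3/5)<2.091,\\
\int\frac{\varphi^2}\Phi&\ge\frac{(\int\varphi p_2)^2}{\int\Phi p_2^2}=\frac{2e^{-4/3}}{3\sqrt{2\pi}\,\Phi(-\sqrt2)}>0.891,
\end{align*}
where we used $\Phi(-3/5)<0.27426$ and $\Phi(-\sqrt2)<0.07866$. Thus $\kappa<2.899-1.782<1.12$.
\end{proof}

\subsection{A differential inequality for the estimation error}

\begin{proposition}\label{prop:scalar}
The following statements hold.
\begin{itemize}
\item[(a)] $1<r_*<1.05$.
\item[(b)] $\min\{1,f(s)\}\,|\cE'(s)|<\cE(s)^2$ for all $s>0$.
\item[(c)] There is $s_*>0$ such that $f$ increases strictly from $0$ to $1$ on $[0,s_*]$, and $s-1/\cE(s)$ increases strictly from $0$ to $\infty$ on $[s_*,\infty)$. In particular, $f>1$ on $(s_*,\infty)$ and $1/\cE(s)\le C(1+s)$.
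\item[(d)] $\cI(s)+\frac12\log\cE(s)\to0$ as $s\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:g} and Lemma \ref{lem:k},
\[
f\le(1-\sigma^2)(1+c_0\kappa\sigma)\le1+c_0\kappa\sigma-\sigma^2\le1+\frac{\kappa^2}{8\pi}<1.05 .
\]
Lemma \ref{lem:k}(i) shows that $k'$ stays bounded as $q\uparrow1$. Hence $f=1+c_0\kappa\sigma+O(\sigma^2)$ with $\kappa>0$. This gives $r_*>1$ and $s-1/\cE(s)=s(1-1/f)\to\infty$. Together with Lemma \ref{lem:rep}, it also gives (d).

To prove (b), it suffices to show at each point that $|\cE'|<\cE^2$ or that $f'>0$, since the latter is equivalent to $f|\cE'|<\cE^2$. We have
\[
g'=c_0\Big(-\frac k{2\sigma}+4\sigma k'-2\sigma^3k''\Big),\qquad |\cE'|=\sigma^4(g-\sigma^2g').
\]

Suppose first that $q\ge4/5$. Then $(1-q)(2.6+2q)\le q(2-q)$, so $\sigma^2k''\le k'$ by Lemma \ref{lem:k}(i). Since $g^2\ge2g-1$,
\[
\sigma^{-4}(\cE^2-|\cE'|)\ge g-1+\sigma^2g'=c_0\sigma\big(k/2+2\sigma^2(k'-\sigma^2k'')\big)>0 .
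\]

Suppose now that $q<4/5$, and put $N(q):=9.2-15.2q+2q^2$. Lemma \ref{lem:k}(i) gives
\[
\frac{df}{dq}=g+qg'\ge1+\frac{c_0(2-3q)k}{2\sigma}-\frac{c_0\sigma k'N(q)}{2-q}.
\]
If $q\ge2/3$, then $N(q)<0$ and the middle term exceeds $-0.21$, so the derivative is positive. If $q<2/3$, the middle term is positive and we may assume that $N(q)>0$. By Lemma \ref{lem:k}(ii) and $\sigma(2-q)\ge2(1-q)$,
\[
\frac{c_0\sigma k'N(q)}{2-q}\le\frac{N(q)}{4\pi(1-q)(1-5q/4)}<1 .
\]
The last inequality holds because $4\pi>12.5$ and
\[
12.5(1-q)(1-5q/4)-N(q)=3.3-12.925q+13.625q^2
\]
has negative discriminant. This proves (b).

By (b), we have $f'>0$ wherever $f\le1$, and $(s-1/\cE)'>0$ wherever $f\ge1$. Since $s-1/\cE=(f-1)/\cE$, statement (c) holds with $s_*$ the first point at which $f=1$.
\end{proof}

\section{Local convergence analysis}\label{sec:local}

In this section and the next, $r$ is fixed and $m=\lfloor rn\rfloor$. For a sequence generated by \eqref{eq:MAP}, we write $d_k:=\|z^k-w^k\|=\dist(w^k,C_1)$. We start with an elementary Gaussian form of the no-gaps property studied in \cite{RV16}.

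\begin{lemma}\label{lem:nogap}
For each $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. If $E$ is a uniformly distributed $d$-dimensional subspace of $\R^{2n}$, then w.h.p.\ $\|y_\Lambda\|\ge\gamma\|y\|$ for all $y\in E$ and all $\Lambda$ with $|\Lambda|\ge d+\varepsilon n$.
\end{lemma}

\begin{proof}
Write $E=\Ran G$ with $G\in\R^{2n\times d}$ standard Gaussian, so that $\|G\|\le3\sqrt n$ w.h.p. For a fixed unit vector $x$ and a fixed $\Lambda$, the event $\|(Gx)_\Lambda\|\le6\gamma\sqrt n$ has probability at most $(10\gamma/\sqrt\varepsilon)^{|\Lambda|}$. The union of these events over all $\Lambda$ and over a $\gamma$-net of the unit sphere has probability at most $4^n(3/\gamma)^d(10\gamma/\sqrt\varepsilon)^{d+\varepsilon n}$. This tends to zero if $\gamma$ is small. Outside these events, $\|(Gx)_\Lambda\|\ge3\gamma\sqrt n\ge\gamma\|Gx\|$ for every unit vector $x$.
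\end{proof}

\subsection{The case $m<n$}

\begin{proposition}\label{prop:under}
Let $r<1$, $\varepsilon:=(1-r)/4$ and $t>0$. There are $\eta>0$ and $\theta<1$ such that the following holds w.h.p. If $w^0\in C_2$ has at least $(1-\varepsilon)n$ entries of size at least $2t$, and $d_0\le\eta\sqrt n$, then every sequence generated by \eqref{eq:MAP} has a limit $\bar w\in C_1\cap C_2$, with $\|w^k-\bar w\|\le C\theta^k\sqrt n$. After $O(\log n)$ iterations, one linear system yields a point of $C_1\cap C_2$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:nogap} to $\Ran T^\T$, and put $\theta:=\sqrt{1-\gamma^2}$ and $\eta:=t\sqrt\varepsilon(1-\theta)/2$. Suppose that $w^k$ and $z^k$ lie within $t\sqrt{\varepsilon n}$ of $w^0$. Then the set $\Lambda$ of coordinates at which both are at least $t$ satisfies $|\Lambda|\ge(1-3\varepsilon)n\ge m+\varepsilon n$. The vector $y:=z^k-w^k$ lies in $\Ran T^\T$, and $w^k+y_\Lambda\in C_2$. Therefore
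\[
d_{k+1}\le\|w^{k+1}-z^k\|\le\|y-y_\Lambda\|\le\theta d_k .
\]
By induction, the path $w^0,z^0,w^1,\dots$ has length at most $2d_0/(1-\theta)\le t\sqrt{\varepsilon n}$, and the above estimate holds for all $k$. This proves the convergence claim.

The restriction map $\Ran T^\T\to\R^\Lambda$ has smallest singular value at least $\gamma$. Passing to its adjoint, we see that the least-norm solution of $Th=Ty=b-Tw^k$ supported on $\Lambda$ satisfies $\|h\|\le d_k/\gamma$. Once $d_k\le\gamma t$, we have $w^k+h\in C_1\cap C_2$.
\end{proof}

\subsection{The case $m>n$}

\begin{proposition}\label{prop:over}
Let $r>1$. There are $\eta>0$ and $\theta<1$ such that the following holds w.h.p. If $w^0\in C_2$ and $\|w^0-W\|\le\eta\sqrt n$, then every sequence generated by \eqref{eq:MAP} satisfies $\|w^k-W\|\le C\theta^k\sqrt n$. After $O(\log n)$ iterations, one linear system yields $W$.
\end{proposition}

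\begin{proof}
If $r\ge2$, then $C_1=\{W\}$ almost surely. We may thus assume that $\varrho:=r-1\in(0,1)$. Let $P$ be the orthogonal projector onto $\Ran T^\T$, let $\Lambda^*:=\supp W$, and let $\varepsilon<\varrho/3$ be small. We first record three properties that hold w.h.p.

First, there is $\gamma'>0$ such that
\begin{equation}\label{eq:inj}
\|Ph\|\ge\gamma'\|h\|\qquad\text{whenever }|\supp h|\le(1+\varepsilon)n .
\end{equation}
Indeed, $h-Ph\in\Ker T$ agrees with $-Ph$ outside $\supp h$. Lemma \ref{lem:nogap} for $\Ker T$ then gives $\|Ph\|\ge\gamma\|h-Ph\|$.

Second, let $F$ be a set of at most $\varepsilon n$ blocks, let $\hat F$ consist of their $2|F|$ coordinates, and put $\Lambda_F:=\Lambda^*\setminus\hat F$. Let $\Pi_F$ be the projector onto $\{y\in\Ran T^\T:y_{\Lambda_F}=0\}$. Since $\Lambda^*$ is independent of $T$, this is a uniformly distributed subspace of dimension $m-n+|F|$ in a coordinate space of dimension $n+|F|$. For a fixed unit vector $h$ supported on $\hat F$, the beta variable $\|\Pi_Fh\|^2$ has mean $\varrho+O(\varepsilon)$. It deviates from its mean by $\delta$ with probability at most $2e^{-\delta^2n/C}$. There are $e^{O(\varepsilon\log(1/\varepsilon)n)}$ sets $F$, and the unit sphere of $\R^{\hat F}$ has a $\frac14$-net of size at most $9^{2\varepsilon n}$. Hence, for small $\varepsilon$,
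\begin{equation}\label{eq:rip}
|\ip{\Pi_Fh}{h'}-\varrho\ip h{h'}|\le\tfrac14\varrho^3\|h\|\|h'\|
\end{equation}
for all such $F$ and all $h,h'$ supported on $\hat F$.

Third, by the law of large numbers, there is $\eta_0>0$ such that any $\varepsilon n$ or more entries of $x^*$ form a vector of norm greater than $\eta_0\sqrt n$.

We claim that if $z\in C_1$, $w\in P_{C_2}(z)$, $\|w-W\|\le\eta_0\sqrt n$ and $z^+:=P_{C_1}(w)$, then
\begin{equation}\label{eq:claim}
\|z^+-w\|\le C\Delta,\qquad\text{where }\Delta:=\|z-z^+\| .
\end{equation}
Put $h:=w-W$, $y:=z^+-w=-Ph$ and $\nu:=z-w$, so that $\|\nu-y\|=\Delta$. Let $F$ be the set of blocks in which $w$ vanishes at the coordinate belonging to $\Lambda^*$. Then $|F|\le\varepsilon n$, and $h$ is supported on $\Lambda_F\cup\hat F$. The vector $\nu$ vanishes on $\supp w\supseteq\Lambda_F$, so $\|y_{\Lambda_F}\|\le\Delta$.

The orthogonal complement of $\Ran\Pi_F$ in $\Ran T^\T$ is $P(\R^{\Lambda_F})$. Thus $y-\Pi_Fy=Ph'$ with $h'$ supported on $\Lambda_F$, and \eqref{eq:inj} gives $\|Ph'\|^2=\ip y{h'}\le\Delta\|Ph'\|/\gamma'$. Since $\Pi_Fy=-\Pi_Fh_{\hat F}$, we conclude that
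\begin{equation}\label{eq:near}
\|y+\Pi_Fh_{\hat F}\|\le C\Delta,\qquad\|\nu+\Pi_Fh_{\hat F}\|\le C\Delta .
\end{equation}
For $i\in F$, order the two coordinates so that $W_{[i]}=(a_i,0)$ and $w_{[i]}=(0,v_i)$, and write $\nu_{[i]}=(\nu_i',\nu_i'')$. The formula for $P_{C_2}$ gives $\nu_i'\le v_i$ and $v_i\nu_i''=0$. Let $p$ be supported on $\hat F$, with blocks $(a_i,-v_i/\varrho^2)$. Then $\|p\|\le\|h_{\hat F}\|/\varrho^2$, and
\[
\ip\nu p\le\ip av\le\tfrac12\big(\varrho\|a\|^2+\|v\|^2/\varrho\big).
\]
On the other hand, \eqref{eq:rip} gives
\[
-\ip{\Pi_Fh_{\hat F}}p\ge\varrho\|a\|^2+\|v\|^2/\varrho-\tfrac\varrho4\|h_{\hat F}\|^2 .
\]
Subtracting and using \eqref{eq:near}, we find that $\frac\varrho4\|h_{\hat F}\|^2\le C\Delta\|p\|$. Hence $\|h_{\hat F}\|\le C\Delta$, and \eqref{eq:claim} follows from \eqref{eq:near}.

Since $\|z-w\|^2=\Delta^2+\|z^+-w\|^2$, the claim provides $\theta<1$ such that
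\[
d_{k+1}\le\theta\|z^k-w^{k+1}\|\le\theta d_k\qquad\text{whenever }\|w^{k+1}-W\|\le\eta_0\sqrt n .
\]
We always have $\|w^{k+1}-w^k\|\le2d_k$ and $d_0\le\eta\sqrt n$. If $\eta(1+2/(1-\theta))\le\eta_0$, induction shows that the above condition holds for every $k$. By \eqref{eq:inj}, $\|w^k-W\|\le d_k/\gamma'\le C\theta^k\sqrt n$.

Finally, $\min_i|x_i^*|\ge n^{-2}$ w.h.p. Thus $\supp w^k=\Lambda^*$ after $O(\log n)$ iterations. By \eqref{eq:inj}, $W$ is the only solution of $Tw=b$ supported on $\Lambda^*$.
\end{proof}

\section{Initialization and convergence for $m\ne n$}\label{sec:init}

\subsection{An estimation procedure}
We need the following form of Gaussian conditioning, in the manner of \cite{BM11,Bol14}. Orthonormal vectors $q_1,q_2,\dots\in\R^{2n}$ are chosen one at a time, at most $\min\{m,2n\}$ in all. Let $\lambda_1,\lambda_2,\dots$ be the Gram--Schmidt orthonormalization of $Tq_1,Tq_2,\dots$. Put $a_l:=T^\T\lambda_l$, and let $\Pi_l$ be the projector onto $\{q_1,\dots,q_l\}^\perp$. With auxiliary independent standard Gaussian vectors $\tilde g_l$, set
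\[
\chi_l:=\ip{a_l}{q_l},\qquad g_l:=\Pi_la_l+(I-\Pi_l)\tilde g_l .
\]

\begin{lemma}\label{lem:cond}
Let $\mathcal F_0$ be a $\sigma$-field independent of $T$ and of the $\tilde g_l$. Suppose that $q_l$ is determined by $\mathcal F_0$ and $(\lambda_i,\chi_i,g_i)_{i<l}$. Then
\begin{equation}\label{eq:al}
a_l=\chi_lq_l+\Pi_lg_l,
\end{equation}
the $g_l$ are independent standard Gaussian vectors independent of $\mathcal F_0$, and $\chi_l$ is a chi variable with $m-l+1$ degrees of freedom.
\end{lemma}

\begin{proof}
The matrix $T_l:=(I-\sum_{i<l}\lambda_i\lambda_i^\T)T$ vanishes on $q_1,\dots,q_{l-1}$. Since $a_l=T_l^\T\lambda_l$, this gives \eqref{eq:al}. Suppose inductively that, given the past, $T_l$ is a standard Gaussian operator from $\{q_i:i<l\}^\perp$ to $\{\lambda_i:i<l\}^\perp$. Its column $T_lq_l=\chi_l\lambda_l$ is independent of $T_l\Pi_l$. Given this column, the row $\Pi_la_l=(T_l\Pi_l)^\T\lambda_l$ is standard Gaussian on $\Ran\Pi_l$. It is independent of the remaining rows, which form $T_{l+1}$. This completes the induction.
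\end{proof}

In our applications, $(q_l)$ is the Gram--Schmidt orthonormalization of a sequence $(p_l)$. Then $(\lambda_l)$ is that of $(Tp_l)$, so $a_l$ can be computed from $T$ and $Tp_1,\dots,Tp_l$. If the orthonormalization breaks down, the algorithms use $a_l=0$ and the analysis uses an arbitrary admissible $q_l$. We shall use the bound
\begin{equation}\label{eq:GS}
\|p_l-\sqrt m\,q_l\|\le5\sqrt m\,\|\Gamma-I\|_F,\qquad\Gamma:=\big(\ip{p_i}{p_{i'}}/m\big)_{i,i'\le l}.
\end{equation}
To check it, put $x:=\|\Gamma-I\|_F$. If $x\le\frac12$, the component of $p_l/\sqrt m$ in the span of its predecessors has squared norm at most $2x^2$, and the norm of the other component is within $2x$ of $1$. If $x>\frac12$, use $1+\sqrt{1+x}\le5x$.

Algorithm \ref{alg:est} is an orthogonalized version of AMP (compare \cite{MW22}), with optional added noise. Its input $Y_0$ is meant to be an observation of $W$ at time $s$. The functions $\mu_s$ and $V_s$ act block by block.

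\medskip
\begin{algorithm}[H]
\caption{Estimation of $W$}\label{alg:est}
The data are $T$, $b$ and $Y_0$. The parameters are $r$, $s\ge0$, $\vartheta\ge0$ and $j$. Set $t_0=0$, $s_0=s$, $M_{-1}=0$ and $M_0=\mu_s(Y_0)$. Perform Steps 1--3 for $l=1,\dots,j$, and return $M_j$.
\begin{description}
\item[Step 1.] Set $t_l=r/\cE(s_{l-1})$, $\delta_l=t_l-t_{l-1}$ and $s_l=s+t_l/(1+\vartheta)$.
\item[Step 2.] Set $N_l=(t_lM_{l-1}-t_{l-1}M_{l-2})/\sqrt{\delta_l}$. Compute $a_l$ for $p_l:=\sqrt{\delta_l}\,W-N_l$, using $Tp_l=\sqrt{\delta_l}\,b-TN_l$.
\item[Step 3.] Draw a standard Gaussian vector $\xi_l$, and set
\[
O_l=a_l+N_l+\sqrt\vartheta\,\xi_l,\qquad Y_l=Y_{l-1}+\frac{\sqrt{\delta_l}}{1+\vartheta}O_l,\qquad M_l=\mu_{s_l}(Y_l).
\]
\end{description}
\end{algorithm}
\medskip

Since $\cE$ is strictly decreasing, all $\delta_l$ are positive when $r>0$. For the analysis, we define the \emph{corrected run}, in which the vector
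\[
\Delta_l:=p_l-\chi_lq_l+(I-\Pi_l)\tilde g_l
\]
is added to $O_l$ at every step. By \eqref{eq:al}, this replaces $a_l$ by $p_l+g_l$.

\begin{lemma}\label{lem:corr}
Suppose that $(W,Y_0)$ is independent of $T$ and that its blocks are independent copies of $(\omega,y_s)$. Let $|m-rn|\le1$ and $j\le\min\{m,n\}$. In the corrected run, the following hold.
\begin{itemize}
\item[(i)] The blocks of $(W,Y_0,\dots,Y_j)$ are independent copies of $(\omega,y_{s_0},\dots,y_{s_j})$. In particular, $\E\|W-M_j\|^2=n\cE(s_j)$.
\item[(ii)] $\E\ip{p_l}{p_i}$ equals $rn$ if $i=l$ and $0$ otherwise.
\item[(iii)] $\E\|\Delta_l\|^2\le Cj^2\big(1+\frac nm\,t_j^4/\min_{i\le j}\delta_i^2\big)$, with an absolute constant $C$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $O_l=\sqrt{\delta_l}\,W+g_l+\sqrt\vartheta\,\xi_l$. By Lemma \ref{lem:cond}, $Y_l-Y_{l-1}$ is $(s_l-s_{l-1})W$ plus independent Gaussian noise of variance $s_l-s_{l-1}$. This proves (i).

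Put $v_l:=W-M_{l-1}$, so that $\sqrt{\delta_l}\,p_l=t_lv_l-t_{l-1}v_{l-1}$. Since $M_l$ is the posterior mean, $\E\ip{v_l}{v_i}=n\cE(s_{l-1})=rn/t_l$ for $1\le i\le l$, and (ii) follows. The $v_l$ are almost surely linearly independent, so no breakdown occurs. Indeed, $M_0$ has positive entries and hence $v_1\ne0$. Each later $M_l$ has a density given $W,Y_0,\dots,Y_{l-1}$, because $\nabla\mu_s\succ0$.

The blocks of $(p_1,\dots,p_j)$ are independent, and each block of $p_l$ has fourth moment at most $\nu_4:=Ct_j^4/\min_i\delta_i^2$. Thus $\E\|\Gamma-I\|_F^2\le(j^2n\nu_4+j)/m^2$. Statement (iii) now follows from \eqref{eq:GS}, together with $\E(\chi_l-\sqrt m)^2\le2+j$ and $\E\|(I-\Pi_l)\tilde g_l\|^2=l$.
\end{proof}

\subsection{Moving towards the complementarity set}
Let $s=\vartheta=0$, so that $s_l=r/\cE(s_{l-1})$. If $r>r_*$, then $s_l\ge(r/r_*)s_{l-1}$, so $s_l\to\infty$. If $r<1$, then $s_l$ increases to the solution $\bar s<s_*$ of $f(\bar s)=r$. In the latter case $M_j$ will be close to $C_1$ but not to $C_2$. We then continue along \eqref{eq:sde}, with Brownian increments chosen so that each step cancels the residual created by the previous one.

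Fix $S>s_j$ and an integer $J$. Put $\delta:=(S-s_j)/J$ and $\tau_i:=s_j+i\delta$. Consider the planar Euler scheme
\[
y^0=y_{s_j},\qquad y^{i+1}=y^i+\delta\mu_{\tau_i}(y^i)+\hat G_{\tau_{i+1}}-\hat G_{\tau_i},
\]
and define the following constants, which do not depend on $n$:
\[
\mathsf e_i:=\E\tr V_{\tau_i}(y^i),\qquad\mathsf v_i:=\E\tr\big(V_{\tau_i}(y^i)^2\big),\qquad\alpha_i:=\sqrt{r\mathsf v_{i-1}}/\mathsf e_i .
\]

\begin{lemma}\label{lem:param}
Let $r<1$ and $\upsilon>0$. We can choose $j$, $S$ and $J$ so that $\alpha_i<1$ for $1\le i<J$, and
\begin{gather}
3\sqrt{\cE(s_{j-1})-\cE(s_j)}+\sqrt{\delta r\mathsf v_{J-1}}<\upsilon,\label{eq:par1}\\
\E\Big\|\mu_{s_j}(y^0)+\sum_{i<J}V_{\tau_i}(y^i)(\hat G_{\tau_{i+1}}-\hat G_{\tau_i})-\omega\Big\|^2<\upsilon^2 .\label{eq:par2}
\end{gather}
\end{lemma}

\begin{proof}
On $[\bar s,\infty)$ we have $r\le\min\{1,f\}$ by Proposition \ref{prop:scalar}(c). Hence $r|\cE'|<\cE^2$ there, by Proposition \ref{prop:scalar}(b). Choose $j$ so large that this strict inequality holds on $[s_j,\infty)$ and the first term of \eqref{eq:par1} is less than $\upsilon/2$. Next choose $S$ with $\cE(S)<\upsilon^2$.

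The drift in \eqref{eq:sde} is locally Lipschitz and has linear growth. Therefore, as $J\to\infty$, the Euler scheme has bounded moments of all orders and converges to $y$ in mean square, uniformly on $[s_j,S]$ \cite{HMS02}. Since $V$ and its derivatives grow polynomially, \eqref{eq:immse} gives $\mathsf e_i-\cE(\tau_i)\to0$ and $\mathsf v_i-|\cE'(\tau_i)|\to0$, uniformly in $i$. By \eqref{eq:sde} and the It\^o isometry, the left-hand side of \eqref{eq:par2} tends to $\cE(S)$. All claims follow for large $J$.
\end{proof}

\begin{algorithm}[H]
\caption{Initial point for MAP}\label{alg:init}
\begin{description}
\item[Step 1.] Run Algorithm \ref{alg:est} with $s=\vartheta=0$ and $Y_0=0$. If $r>r_*$, return $w^0\in P_{C_2}(M_j)$.
\item[Step 2.] Draw standard Gaussian vectors $\xi^0,\dots,\xi^{J-1}$. Set $Y^0=Y_j$ and $Z^0=\xi^0$. For $i=0,\dots,J-1$, set
\[
D^i=\sqrt\delta\,V_{\tau_i}(Y^i)Z^i,\qquad Y^{i+1}=Y^i+\delta\mu_{\tau_i}(Y^i)+\sqrt\delta\,Z^i,
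\]
and compute $a_{j+i+1}$ for $p_{j+i+1}:=-\sqrt{r/(\delta\mathsf v_i)}\,D^i$. If $i+1<J$, set
\[
Z^{i+1}=\alpha_{i+1}(a_{j+i+1}-p_{j+i+1})+\sqrt{1-\alpha_{i+1}^2}\,\xi^{i+1}.
\]
\item[Step 3.] Set $U=M_j+\sum_{i<J}D^i$ and return $w^0\in P_{C_2}(U)$.
\end{description}
\end{algorithm}
\medskip

Apply Lemma \ref{lem:cond} to Algorithm \ref{alg:init}, with $\mathcal F_0$ generated by $W$ and the $\xi^i$. Using the resulting vectors $g_l$, define $\bar Y_l,\bar M_l,\bar p_l,\bar D^i,\dots$ by the same recursions, with $a_l$ replaced by $\bar p_l+g_l$. In Step 1, the barred vectors have the law of the corrected run. In Step 2, each $\bar Z^i$ is standard Gaussian and independent of $W$ and of the preceding barred iterates. Thus the blocks of $(\bar Y^i)$ are independent copies of the Euler scheme. Jointly, the barred vectors have i.i.d.\ blocks, whose law does not depend on $n$ and has finite moments of all orders.

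We write $x\simeq x'$ if, for every $\eta>0$, we have $\|x-x'\|\le n^\eta$ w.h.p.

\begin{lemma}\label{lem:track}
We have $a_l\simeq\bar p_l+g_l$, $M_l\simeq\bar M_l$ and $D^i\simeq\bar D^i$ for all indices. If $r<1$ and the parameters are those of Lemma \ref{lem:param}, then $\|TU-b\|\le\upsilon n$ w.h.p.
\end{lemma}

\begin{proof}
We use induction over the finitely many operations of the algorithm. For every $\eta>0$, all entries of the barred vectors are at most $n^\eta$ in absolute value w.h.p. Hence a blockwise map with polynomially growing derivatives preserves the relation $\simeq$ between the actual and barred vectors. It remains to consider the computation of $a_l$.

Suppose that $p_i\simeq\bar p_i$ for $i\le l$. The vectors $\bar p_i$ satisfy Lemma \ref{lem:corr}(ii) in Step 2 as well, because $\bar D^i$ has conditional mean zero and $\E\|\bar D^i\|^2=n\delta\mathsf v_i$. By Chebyshev's inequality, the matrix $\Gamma$ of the actual vectors satisfies $\|\Gamma-I\|_F\le n^{\eta-1/2}$ w.h.p., for every $\eta>0$. So w.h.p.\ there is no breakdown, and \eqref{eq:GS} gives $p_l\simeq\sqrt m\,q_l$. Since $\chi_l-\sqrt m$ and $\|(I-\Pi_l)g_l\|$ are bounded in probability, \eqref{eq:al} yields $a_l\simeq\bar p_l+g_l$. This completes the induction.

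We turn to the residual. Put $v:=W-M_j$. Then
\[
b-TM_j=\sum_{l\le j}\ip{a_l}v\lambda_l+\Big(I-\sum_{l\le j}\lambda_l\lambda_l^\T\Big)T\Pi_jv .
\]
For $l\le j$, the vector $\bar p_l+g_l=\bar O_l-\bar N_l$ is a function of $\bar Y_0,\dots,\bar Y_j$, so it is uncorrelated with $W-\bar M_j$. By the law of large numbers, $\ip{a_l}v=o(n)$ in probability. Also $t_j(W-M_{j-1})=\sum_{l\le j}\sqrt{\delta_l}\,p_l$, which gives $\|\Pi_jv\|\le\|M_j-M_{j-1}\|$. Since $\|T\|\le3\sqrt n$ w.h.p., we obtain
\[
\|b-TM_j\|\le3n\sqrt{\cE(s_{j-1})-\cE(s_j)}+o(n).
\]

Next, $D^i$ lies in the span of $q_1,\dots,q_{j+i+1}$, so $TD^i=\sum_{l\le j+i+1}\ip{a_l}{D^i}\lambda_l$. With $\mathsf v_{-1}:=0$ and $\alpha_0:=0$, the law of large numbers gives
\[
\frac{\ip{a_l}{D^i}}n\longrightarrow
\begin{cases}
0&\text{if }l<j+i,\\
\sqrt\delta\,\alpha_i\mathsf e_i=\sqrt{\delta r\mathsf v_{i-1}}&\text{if }l=j+i,\\
-\sqrt{\delta r\mathsf v_i}&\text{if }l=j+i+1 .
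\end{cases}
\]
Here the second line comes from the term $g_l$ of $a_l$, and the third from the term $\bar p_l$. The sum of the vectors $TD^i$ therefore telescopes, and its norm is $n\sqrt{\delta r\mathsf v_{J-1}}+o(n)$. The claim follows from \eqref{eq:par1}.
\end{proof}

\subsection{Convergence of MAP}

\begin{theorem}[Gaussian AVE with $m\ne n$]\label{thm:main}
Let $r\in(0,1)\cup(r_*,\infty)$, where $r_*<1.05$. Let $m=\lfloor rn\rfloor$, and draw $(A,B,c)$ from \eqref{eq:model}. There are constants $C$ and $\theta<1$, and parameters for Algorithm \ref{alg:init}, depending only on $r$, such that the following hold w.h.p.
\begin{itemize}
\item[(a)] The point $w^0$ is computed in $O(n^2)$ operations. Every sequence generated by \eqref{eq:MAP} from $w^0$ converges to a point $\bar w\in C_1\cap C_2$, with $\|w^k-\bar w\|\le C\theta^k\sqrt n$. If $r>r_*$, then $\bar w=W$.
\item[(b)] An exact solution of \eqref{eq:AVE} is obtained in $O(n^3)$ operations.
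\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $r>r_*$. Take $\eta$ from Proposition \ref{prop:over} and choose $j$ with $4\cE(s_j)<\eta^2$. By Lemmas \ref{lem:corr}(i) and \ref{lem:track}, w.h.p.\ $\|w^0-W\|\le2\|M_j-W\|\le\eta\sqrt n$. Thus Proposition \ref{prop:over} applies.

Suppose that $r<1$, and put $\varepsilon:=(1-r)/4$. Choose $t>0$ with $\Pr(|X|<4t)\le\varepsilon/2$, and take $\eta$ from Proposition \ref{prop:under}. Use the parameters of Lemma \ref{lem:param}, with $5\upsilon\le\eta$ and $\upsilon^2\le\varepsilon t^2/4$. By \eqref{eq:par2}, a block of $\bar U$ can be coupled with $\omega$ with mean square error less than $\upsilon^2$. In particular, its larger coordinate is less than $3t$ with probability at most $\varepsilon/2+\upsilon^2/t^2\le3\varepsilon/4$.

Since $U\simeq\bar U$, the law of large numbers shows that w.h.p.\ $\|U-w^0\|\le2\upsilon\sqrt n$, and that $w^0$ has at least $(1-\varepsilon)n$ entries of size at least $2t$. The smallest singular value of $T$ is at least $\sqrt n/3$ w.h.p., so Lemma \ref{lem:track} gives $\dist(U,C_1)\le3\upsilon\sqrt n$. Hence $d_0\le\eta\sqrt n$, and Proposition \ref{prop:under} applies.

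Both propositions hold simultaneously for all admissible $w^0$, so the dependence of $w^0$ on $T$ is harmless. Algorithm \ref{alg:init} uses $O(1)$ products with $T$ and $T^\T$. After one factorization of $T$, each iteration of MAP costs $O(n^2)$ operations. The final linear system costs $O(n^3)$.
\end{proof}

\begin{remark}\label{rem:null}
For $r$ close to $1$, the dependence of $c$ on $(A,B)$ is essential. Suppose instead that $c\ne0$ is independent of $(A,B)$. Projecting out $c$, we see that a solution gives a nonzero point of $C_2$ in the kernel of a standard Gaussian matrix with $m-1$ rows. The squared Gaussian width of the set of unit vectors in $C_2$ is at most
\[
n\,\E\max\{\xi,\eta,0\}^2=\Big(\frac34+\frac1{2\pi}\Big)n<0.9092\,n,
\]
where $\xi,\eta$ are independent standard normal variables. By Gordon's escape theorem \cite{Gor88}, w.h.p.\ there is no solution when $r\ge0.91$.
\end{remark}

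\section{A subexponential algorithm for $m=n$}\label{sec:square}

Proposition \ref{prop:under} needs more unknowns than equations, so the square case requires a different argument. We simulate the observation process of a solution drawn from the conditional law of $W$ given $(T,b)$. If the simulation has Kullback--Leibler error $O(n^{39/40})$, then subexponentially many trials will reveal almost all signs of a solution. Throughout this section $m=n$, $n$ is large, and
\[
\zeta:=1/\lceil n^{1/40}\rceil,\qquad S:=\zeta^{-2}.
\]
We write $\mathsf h$, $\mathsf H$ and $\mathsf I$ for differential entropy, entropy and mutual information.

\subsection{Accuracy and cost of the estimator}
By Proposition \ref{prop:scalar}(c), we can define two nonincreasing functions by
\[
\hat\cE(f(u)):=\cE(u)\quad(0\le u\le s_*),\qquad\check\cE\big(u-1/\cE(u)\big):=\cE(u)\quad(u\ge s_*),
\]
and by setting both equal to $1$ at negative arguments. Put $\Sigma:=\frac12\log s_*-\cI(s_*)$. Using \eqref{eq:immse}, $\cE(s_*)=1/s_*$ and Proposition \ref{prop:scalar}(d), we get
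\begin{align}
\frac12\int_0^1\log\hat\cE(r)\,dr&=\frac12\log\cE(s_*)-\frac12\int_0^{s_*}u\,\cE'(u)\,du=-\Sigma-\frac12,\label{eq:area1}\\
\frac12\int_0^\infty\check\cE(s)\,ds&=\frac12\int_{s_*}^\infty\Big(\cE(u)+\frac{\cE'(u)}{\cE(u)}\Big)du=\Sigma .\label{eq:area2}
\end{align}
In particular, $\Sigma>0$.

By a \emph{call} with $k$ rows at time $s\in[0,S]$, we mean Algorithm \ref{alg:est} applied to the first $k$ equations, with $r=k/n$ and $\vartheta=\zeta^4$. The number of steps is the least $j\ge0$ such that $\delta_{j+1}<\zeta$ or $s_j\ge\zeta^{-3}$. We only use $k=0$, for which $j=0$, and $k\ge\zeta n/2$. The \emph{transcript} of a call is $\mathcal O:=(O_1,\dots,O_j)$. Let $\mathsf Q$ be its law given $(T,b_{\le k},Y_0)$. Let $\mathsf P$ be its law in the corrected run given $(T,W,Y_0)$.

\begin{lemma}\label{lem:call}
Let $(W,Y_0)$ be as in Lemma \ref{lem:corr}. Then $\E\KL(\mathsf P\|\mathsf Q)\le C\zeta^{-31}$. Moreover,
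\[
\cE(s_j)\le\hat\cE(k/n-2\zeta)\quad\text{if }s=0,\qquad\cE(s_j)\le\check\cE(s-2\zeta)+2\zeta^3\quad\text{if }k=n .
\]
\end{lemma}

\begin{proof}
For $1\le l\le j$ we have $\delta_l\ge\zeta$ and $t_l\le1/\cE(\zeta^{-3})\le C\zeta^{-3}$. Hence $j\le C\zeta^{-4}$, and Lemma \ref{lem:corr}(iii) gives $\E\|\Delta_l\|^2\le C\zeta^{-23}$.

In both runs, $a_l+N_l$ is the same function of $(T,b_{\le k},Y_0,O_1,\dots,O_{l-1})$. Given these variables, $W$ and the $\tilde g_i$, the vector $O_l$ is Gaussian with covariance $\vartheta I$ in both runs, and the two means differ by $\Delta_l$. By the chain rule and the convexity of relative entropy,
\[
\E\KL(\mathsf P\|\mathsf Q)\le\sum_{l\le j}\frac{\E\|\Delta_l\|^2}{2\vartheta}\le C\zeta^{-31}.
\]

If $s_j\ge\zeta^{-3}$, then $\cE(s_j)\le r_*\zeta^3$, and both accuracy bounds hold. Otherwise
\[
r/\cE(s_j)=t_{j+1}<t_j+\zeta\le s_j-s+2\zeta .
\]
For $s=0$ this implies $f(s_j)>r-2\zeta$, since $\cE\le1$. For $r=1$ it reads $s_j-1/\cE(s_j)>s-2\zeta$. Now apply Proposition \ref{prop:scalar}(c).
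\end{proof}

\subsection{Entropy of the solution set}
Let $\mathcal Y_s:=sW+\mathcal G_s$, where $\mathcal G$ is a Brownian motion in $\R^{2n}$ independent of $(T,W)$.

\begin{lemma}\label{lem:entropy}
$\mathsf I(W;\mathcal Y_S\mid T,b)\ge n\Sigma-C\zeta n$.
\end{lemma}

\begin{proof}
Since $b$ is a function of $(T,W)$, the chain rule gives
\begin{equation}\label{eq:chain}
\mathsf I(W;\mathcal Y_S\mid T,b)=n\cI(S)-\mathsf h(b\mid T)+\mathsf h(b\mid T,\mathcal Y_S).
\end{equation}

We first bound $\mathsf h(b\mid T)$ from above. Put $k_i:=\lfloor i\zeta n\rfloor$ for $0\le i\le1/\zeta$. Let $b^{(i)}$ consist of the entries of $b$ with indices in $(k_i,k_{i+1}]$. Make a corrected call with $k_i$ rows at time $0$, with transcript $\mathcal O$ and output $M$. The later rows of $T$ are independent of $(W,M)$. Hence each entry of $b^{(i)}$ differs from the corresponding entry of $TM$ by a variable with second moment $n\cE(s_j)$. Also,
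\[
\mathsf I(b^{(i)};\mathcal O\mid T,b_{\le k_i})\le\mathsf I(W;\mathcal O\mid T,b_{\le k_i})\le\E\KL(\mathsf P\|\mathsf Q),
\]
because $\mathsf Q$ depends only on $(T,b_{\le k_i})$. Gaussian laws maximize entropy for a given second moment, so Lemma \ref{lem:call} yields
\[
\mathsf h(b^{(i)}\mid T,b_{\le k_i})\le\frac{k_{i+1}-k_i}2\log\big(2\pi en\,\hat\cE(k_i/n-2\zeta)\big)+C\zeta^{-31}.
\]
The function $\log\hat\cE$ is bounded and monotone. Summing over $i$ and using \eqref{eq:area1}, we obtain
\begin{equation}\label{eq:hup}
\mathsf h(b\mid T)\le\tfrac n2\log(2\pi n)-n\Sigma+C\zeta n .
\end{equation}

For the last term of \eqref{eq:chain}, we condition further on $\sgn x^*$, which can only decrease entropy. Then $b=T'|x^*|$, where $T'$ is a known $n\times n$ standard Gaussian submatrix of $T$. Therefore
\[
\mathsf h(b\mid T,\mathcal Y_S)\ge n\big(\tfrac12\log(2\pi e)-\cI(S)-\mathsf H(\sgn X\mid y_S)\big)+\E\log|\det T'| .
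\]
The variable $|\det T'|$ is a product of chi variables with $1,\dots,n$ degrees of freedom, so $\E\log|\det T'|\ge\frac n2\log(n/e)-C\log n$.

The difference of the two coordinates of $y_S$ is $SX$ plus Gaussian noise of variance $2S$. Given this difference, the probability that $X>0$ has the law of $\Phi(\sqrt{S/2}\,\xi)$ with $\xi\sim N(0,1)$. Since $\int\Psi(\Phi,1-\Phi)<\infty$, it follows that $\mathsf H(\sgn X\mid y_S)\le C/\sqrt S=C\zeta$. Thus
\[
\mathsf h(b\mid T,\mathcal Y_S)\ge\tfrac n2\log(2\pi n)-n\cI(S)-C\zeta n .
\]
Combining this with \eqref{eq:chain} and \eqref{eq:hup} completes the proof.
\end{proof}

\begin{remark}
Almost surely $C_1\cap C_2$ is finite and contains $W$. Lemma \ref{lem:entropy} therefore gives $\E\log|C_1\cap C_2|\ge(\Sigma-o(1))n$ with $\Sigma>0$. In this sense the square Gaussian AVE has exponentially many solutions.
\end{remark}

\subsection{Finding an exact solution}

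\begin{algorithm}[H]
\caption{One trial for the square AVE}\label{alg:square}
\begin{description}
\item[Step 1.] Set $X_0=0\in\R^{2n}$. For $i=0,\dots,\zeta^{-3}-1$, make a call with $n$ rows at time $i\zeta$ with $Y_0=X_i$. Denoting its output by $M^{(i)}$, draw $X_{i+1}\sim N(X_i+\zeta M^{(i)},\zeta I)$.
\item[Step 2.] Write the last $X_i$ as $(u,v)$. For every $\varsigma\in\{-1,1\}^n$ within Hamming distance $\zeta n\log n$ of $\sgn(u-v)$, solve $(A+B\diag(\varsigma))x=c$. Return $x$ if $\diag(\varsigma)x\ge0$.
\end{description}
\end{algorithm}

\begin{theorem}[Gaussian AVE with $m=n$]\label{thm:square}
Let $m=n$ and draw $(A,B,c)$ from \eqref{eq:model}. W.h.p., at least one of $\lceil\exp(\zeta n\log n)\rceil$ independent trials of Algorithm \ref{alg:square} returns an exact solution of \eqref{eq:AVE}. The total number of operations is $\exp(O(n^{39/40}\log^2n))$, which is at most $\exp(n^{0.98})$ for large $n$.
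\end{theorem}

\begin{proof}
Any returned vector solves \eqref{eq:AVE}. Step 1 takes polynomial time, and Step 2 tests $\exp(O(\zeta n\log^2n))$ sign vectors. This gives the operation count.

Let $\mathcal R$ be the record of all the vectors $X_i$ and all transcripts in Step 1, and let $\mathsf Q_{T,b}$ be its law in a trial. We define a second law for $\mathcal R$ by setting $X_i=\mathcal Y_{i\zeta}$ and using corrected calls, each with fresh auxiliary randomness. Denote this law by $\mathsf P_{T,W}$ given $(T,W)$, and by $\mathsf P_{T,b}$ given $(T,b)$.

Under the second law, $(W,X_i)$ is independent of $T$. Hence Lemmas \ref{lem:corr} and \ref{lem:call} apply to each call separately. Given $(T,W)$ and the preceding part of the record, $X_{i+1}$ has law $N(X_i+\zeta W,\zeta I)$. The chain rule gives
\begin{align*}
\E\KL(\mathsf P_{T,W}\|\mathsf Q_{T,b})&\le\sum_{i<\zeta^{-3}}\Big(C\zeta^{-31}+\frac\zeta2\,\E\|W-M^{(i)}\|^2\Big)\\
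&\le C\zeta^{-34}+\frac{\zeta n}2\sum_{i<\zeta^{-3}}\big(\check\cE(i\zeta-2\zeta)+2\zeta^3\big)\ \le\ n\Sigma+C\zeta n,
\end{align*}
where the last step uses \eqref{eq:area2} and the monotonicity of $\check\cE$. On the other hand,
\[
\E\KL(\mathsf P_{T,W}\|\mathsf Q_{T,b})=\mathsf I(W;\mathcal R\mid T,b)+\E\KL(\mathsf P_{T,b}\|\mathsf Q_{T,b}).
\]
Under the second law, $\mathcal R$ contains $\mathcal Y_S$. By Lemma \ref{lem:entropy}, the terms $n\Sigma$ cancel, and
\begin{equation}\label{eq:KL}
\E\KL(\mathsf P_{T,b}\|\mathsf Q_{T,b})\le C\zeta n .
\end{equation}

Let $\mathcal A$ be the event that Step 2 returns a vector. It is determined by $(T,b,\mathcal R)$. Under the second law, $u-v$ is $Sx^*$ plus Gaussian noise of variance $2S$. The expected number of indices at which $\sgn(u-v)$ differs from $\sgn x^*$ is thus at most $C\zeta n$. Consequently $\sgn x^*$ is tested w.h.p., and the corresponding linear system almost surely has the unique solution $x^*$. By Markov's inequality and \eqref{eq:KL}, the instance $(T,b)$ satisfies w.h.p.
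\[
\mathsf P_{T,b}(\mathcal A)\ge\tfrac12\qquad\text{and}\qquad\KL(\mathsf P_{T,b}\|\mathsf Q_{T,b})\le\tfrac14\zeta n\log n .
\]
The data processing inequality gives
\[
\KL(\mathsf P_{T,b}\|\mathsf Q_{T,b})\ge\mathsf P_{T,b}(\mathcal A)\log\frac1{\mathsf Q_{T,b}(\mathcal A)}-\log2 .
\]
For such an instance, $\mathsf Q_{T,b}(\mathcal A)\ge\frac14\exp(-\frac12\zeta n\log n)$. The probability that all trials fail therefore tends to zero.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACT} J.~H. Alcantara, J.-S. Chen and M.~K. Tam, \emph{Method of alternating projection for the absolute value equation}, arXiv:2106.03268.
\bibitem{AL} J.~H. Alcantara and C.-p. Lee, \emph{Global convergence and acceleration of projection methods for feasibility problems involving union convex sets}, arXiv:2202.10052.
\bibitem{BMDK} J.~Barbier, N.~Macris, M.~Dia and F.~Krzakala, \emph{Mutual information and optimality of approximate message-passing in random linear estimation}, IEEE Trans. Inform. Theory \textbf{66} (2020).
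\bibitem{BM11} M.~Bayati and A.~Montanari, \emph{The dynamics of message passing on dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory \textbf{57} (2011).
\bibitem{Bol14} E.~Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. \textbf{325} (2014).
\bibitem{CLL} C.~Chen, X.~Li and R.-C. Li, \emph{Solutions for underdetermined generalized absolute value equations}, arXiv:2405.16172.
\bibitem{CZHX} J.~Chen, Q.~Zhang, D.~Han and J.~Xie, \emph{Randomized iterative methods with Polyak step-size for solving generalized absolute value equations}, arXiv:2608.00952.
\bibitem{CYL} H.~Cui, Z.~Yu and J.~Liu, \emph{Sampling from the random linear model via stochastic localization up to the AMP threshold}, arXiv:2407.10763.
\bibitem{DaoTam} M.~N. Dao and M.~K. Tam, \emph{Union averaged operators with applications to proximal algorithms for min-convex functions}, J. Optim. Theory Appl. \textbf{181} (2019).
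\bibitem{DMM09} D.~L. Donoho, A.~Maleki and A.~Montanari, \emph{Message-passing algorithms for compressed sensing}, Proc. Natl. Acad. Sci. USA \textbf{106} (2009).
\bibitem{DT05} D.~L. Donoho and J.~Tanner, \emph{Neighborliness of randomly projected simplices in high dimensions}, Proc. Natl. Acad. Sci. USA \textbf{102} (2005).
\bibitem{DT10} D.~L. Donoho and J.~Tanner, \emph{Counting the faces of randomly-projected hypercubes and orthants, with applications}, Discrete Comput. Geom. \textbf{43} (2010).
\bibitem{EM22} A.~El Alaoui and A.~Montanari, \emph{An information-theoretic view of stochastic localization}, arXiv:2109.00709.
\bibitem{EMS22} A.~El Alaoui, A.~Montanari and M.~Sellke, \emph{Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization}, Proc. FOCS, 2022.
\bibitem{Eld13} R.~Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. \textbf{23} (2013).
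\bibitem{Gor88} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, Lecture Notes in Math., vol.~1317, Springer, 1988.
\bibitem{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory \textbf{51} (2005).
\bibitem{HMS02} D.~J. Higham, X.~Mao and A.~M. Stuart, \emph{Strong convergence of Euler-type methods for nonlinear stochastic differential equations}, SIAM J. Numer. Anal. \textbf{40} (2002).
\bibitem{HMHKP} M.~Hlad\'{\i}k, H.~Moosaei, F.~Hashemi, S.~Ketabchi and P.~M. Pardalos, \emph{An overview of absolute value equations: from theory to solution methods and challenges}, arXiv:2404.06319.
\bibitem{Lin91} J.~Lin, \emph{Divergence measures based on the Shannon entropy}, IEEE Trans. Inform. Theory \textbf{37} (1991).
\bibitem{Man07} O.~L. Mangasarian, \emph{Absolute value programming}, Comput. Optim. Appl. \textbf{36} (2007).
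\bibitem{Mon19} A.~Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, Proc. FOCS, 2019.
\bibitem{MS23} A.~Montanari and E.~Subag, \emph{Solving systems of random equations via first and second-order optimization algorithms}, arXiv:2306.13326.
\bibitem{MW22} A.~Montanari and Y.~Wu, \emph{Statistically optimal first order algorithms: a proof via orthogonalization}, arXiv:2201.05101.
\bibitem{MZ24} A.~Montanari and K.~Zhou, \emph{Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?}, arXiv:2406.02970.
\bibitem{RP19} G.~Reeves and H.~D. Pfister, \emph{The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact}, IEEE Trans. Inform. Theory \textbf{65} (2019).
\bibitem{Rohn04} J.~Rohn, \emph{A theorem of the alternatives for the equation $Ax+B|x|=b$}, Linear Multilinear Algebra \textbf{52} (2004).
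\bibitem{RV16} M.~Rudelson and R.~Vershynin, \emph{No-gaps delocalization for general random matrices}, Geom. Funct. Anal. \textbf{26} (2016).
\bibitem{Wal} I.~Waldspurger, \emph{Phase retrieval with random Gaussian sensing vectors by alternating projections}, arXiv:1609.03088.
\bibitem{XQH} J.~Xie, H.-D. Qi and D.~Han, \emph{Randomized iterative methods for generalized absolute value equations: solvability and error bounds}, arXiv:2405.04091.
\end{thebibliography}

\end{document}
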